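# Optimal Trade-offs for Change-Point Estimation of High-Dimensional Streaming Data via Sketching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chi and Wu showed that a sparse change in a high-dimensional stream can be detected and located from one noisy linear sketch per data vector. They left open the trade-off between localization accuracy, the number of sketching vectors and the signal-to-noise ratio. We determine this trade-off. Cyclic random sketches, followed by a linear-time scan, locate any change, sparse or not, with an explicit error exponent. For growing sparsity and polynomially small error probabilities, this exponent is optimal among all non-adaptive schemes, including its constant, and adaptive sketching gains at most a factor of four in signal-to-noise ratio. For all parameter values, we characterize the minimax error probability over adaptive schemes up to constant factors in the resources. Sparsity improves the rate only when the signal-to-noise ratio is high and the target error probability is very small.**

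***Index Terms*—streaming data, change-point estimation, sketching, error exponent, minimax lower bound**

## I. Introduction

When a stream of $p$-dimensional vectors is too large to record, one may keep a single linear measurement of each vector and still hope to learn when the stream changed. Chi and Wu [1] proposed to cycle through $m$ Gaussian sketching vectors and to filter differences of sketches by the LASSO. Let $\rho$ be the signal-to-noise ratio (SNR) of one sketch. In the normalization of Section II, their theorem locates a $k$-sparse change to within $m\gtrsim(1+1/\rho)k\log p$ time steps. It fails with probability at most $c_1np^{-c_2}$ on a stream of length $n$. No lower bound is given.

In this paper we find the best possible guarantee in this model. There are three results.

- Theorem 1 removes the sparsity assumption and the dependence on $n$. At failure probability $\delta$, the localization error is $O(1+\log(1/\delta)/\log(1+\rho))$. The theorem gives an error exponent for every $m$.
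- Theorem 2 shows that no non-adaptive scheme with $m$ vectors has a better exponent, under conditions that include $\delta=p^{-c}$ and $k\to\infty$. With $m$ unrestricted, the optimal error is then asymptotically $\log(1/\delta)/\log(1+\rho/4)$.
- Theorem 3 gives matching upper and lower bounds for all $k\ge2$ and all $p,m,\rho,\delta$, for detection and localization, over all adaptive schemes.

Section II sets up the problem. Section III gives the procedure, its analysis, the lower bounds and a comparison with earlier work. Section IV works out examples, and Section V concludes.

## II. Problem Formulation and Backgrounds

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. The letters $c,C$ denote positive universal constants, and subscripts indicate dependence on a parameter.

### A. Data stream model

The stream is $\beta_t=\beta+\Delta\mathbf 1\{t>t^\star\}\in\mathbb R^p$ for $1\le t\le n$. The baseline $\beta$ is unknown and arbitrary. Either there is no change, or

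$$\|\Delta\|^2\ge\rho p,\qquad \|\Delta\|_0\le k,\qquad t^\star\in\mathcal T=\{h,\dots,n-h\}.$$

Here $\rho>0$, $h\ge1$, $n\ge3h$ and $2\le k\le p$. Taking $k=p$ imposes no structure. We omit $k=1$, which the single sketching vector $(1,\dots,1)/\sqrt p$ reduces to a scalar problem. Put $H=k\log(ep/k)\ge k$.

### B. Sketching framework

We observe

$$y_t=x_t^T\beta_t+\epsilon_t,\qquad t=1,\dots,n,$$

where the $\epsilon_t$ are i.i.d. $\mathcal N(0,1)$. A *scheme* chooses vectors with $\|x_t\|\le1$, using at most $m$ distinct ones, and outputs an estimate $\hat t$. The output $\hat t=\infty$ means "no change". Schemes may be randomized. An adaptive scheme may choose $x_t$ using earlier sketches, and a non-adaptive scheme may not.

Fix an integer tolerance $d\ge0$. The *risk* of a scheme is the larger of its worst-case false alarm probability and its worst-case value of $\mathbb P(|\hat t-t^\star|>d)$. Let $R_{\rm ad}\le R_{\rm na}$ be the infima of the risk over adaptive and non-adaptive schemes. Our bounds depend on $d$ and $h$ through

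$$D=\min\{2d+1,h\}.$$

The choice $d=n$ is the pure detection problem, for which $D=h$.

In [1] the noise variance is $\sigma^2/2$ and $\mathrm{SNR}=\|\Delta\|^2/\sigma^2$, so our $\rho$ corresponds to $2\,\mathrm{SNR}/p$. The condition stated there is $m\gtrsim k\log p/\mathrm{SNR}$. The LASSO bound behind it requires $m\gtrsim k\log p$ and a design with unit-variance entries. For sketching vectors of about unit length, SNR must therefore be read as $\rho$, and we compare with that reading. Theorem 3 shows that the factor $p$ cannot be avoided.

### C. The error exponent

Define

$$E(m,D,\rho)=\max\Big\{\frac12\sum_{j=1}^m\log\Big(1+\frac{\rho n_j}{4}\Big):\ n_j\in\mathbb Z_{\ge0},\ \sum_jn_j=D\Big\}.$$

The maximum is attained when the $n_j$ differ by at most one. These are the counts that a cyclic design produces in any $D$ consecutive steps. The function $E$ is concave and increasing in each of $D$ and $\rho$, and vanishes when either is zero. With

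$$r=\min\{m,D\},\qquad I=r\log(1+\rho D/r),$$

we have

$$\frac I{16}\le\frac r2\log\Big(1+\frac{\rho D}{8r}\Big)\le E(m,D,\rho)\le\frac r2\log\Big(1+\frac{\rho D}{4r}\Big)\le\frac{\rho D}8.\tag{1}$$

We abbreviate $E=E(m,D,\rho)$.

If $x$ is drawn from $\mathcal N(0,I_p/p)$ or uniformly from the unit sphere, then

$$\mathbb E\,e^{s(x^Tw)^2}\le(1-2s\|w\|^2/p)^{-1/2}\qquad\text{whenever }2s\|w\|^2<p.\tag{2}$$

The Gaussian case is an equality. The spherical case follows from it by Jensen's inequality applied to the squared radius. For $m$ independent such vectors and $\|w\|^2\ge\rho p$, Markov's inequality with $s=-1/(2u)$ gives

$$\mathbb P\Big(\sum_{j\le m}(x_j^Tw)^2\le mu\Big)\le(eu/\rho)^{m/2}.\tag{3}$$

We also use Ville's inequality: a nonnegative supermartingale satisfies $\mathbb P(\max_{t\ge s}M_t\ge z)\le\mathbb EM_s/z$.

## III. Change-point Detection and Estimation

As in [1], we apply $m\le h$ vectors cyclically, so that $x_{t+m}=x_t$. Call the times congruent to $j$ modulo $m$ *class $j$*. For $t\in\mathcal T$, let $A_{j,t}$ and $B_{j,t}$ count the class-$j$ times in $[1,t]$ and in $(t,n]$. Let $\bar y^-_{j,t}$ and $\bar y^+_{j,t}$ be the corresponding averages of the sketches. The procedure is as follows.

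- **Input:** the sketches, the period $m$, the margin $h$, the tolerance $d$ and a threshold $\gamma$.
- **Filtering:** for $t\in\mathcal T$, compute
$$Z_{j,t}=\sqrt{\frac{A_{j,t}B_{j,t}}{A_{j,t}+B_{j,t}}}\,(\bar y^+_{j,t}-\bar y^-_{j,t}),\qquad \ell_{j,t}=\frac12\log\frac{A_{j,t}}{B_{j,t}}.$$
With $Z_t=(Z_{j,t})_{j\le m}$ and $\ell_t=\sum_j\ell_{j,t}$, set
$$\pi_t=2\min\{\ell_t-\ell_h,\ \ell_{n-h}-\ell_t\},\qquad \xi_t=\|Z_t\|^2-\pi_t.$$
- **Thresholding:** if $\max_{t\in\mathcal T}\xi_t<\gamma$, output $\infty$. Otherwise output
$$\hat t\in\operatorname*{argmin}_{t\in\mathcal T}\ \max_{s\in\mathcal T:\,|s-t|>d}\xi_s,$$
where an empty maximum is $-\infty$.

The key idea is that a change can be located without being recovered. Each class is a scalar stream with its own unknown baseline, and the contrast $Z_{j,t}$ removes that baseline exactly. The last step picks the window of radius $d$ that leaves the least evidence outside it. Running sums and running maxima give a cost of $O(n)$ once the sketches are taken.

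### A. Performance Analysis

**Theorem 1** (Single change-point). *Draw the sketching vectors independently and uniformly from the unit sphere, or from $\mathcal N(0,I_p/p)$, and impose no sparsity on $\Delta$.*

*(a) There are a period $m'\le m$ and a threshold $\gamma$, depending only on $m,D,\rho$, for which the procedure has risk at most $Ce^{-cE}$.*

*(b) Let $\varepsilon\in(0,1)$ and $h\ge C_\varepsilon D$. There are such $m'$ and $\gamma$, depending also on $\varepsilon$, for which the risk is at most $C_\varepsilon e^{-(1-\varepsilon)E}$.*

The proof rests on a bound for an arbitrary fixed cyclic design.

**Lemma 1.** *Let $0<\eta\le1$, $\max\{m,D\}\le\eta h$ and $\gamma\ge m$. The false alarm probability is at most $\alpha=2^{1+m/2}e^{-\gamma/4}$. If there is a change, put $a_t=x_t^T\Delta$ and $a=(a_1,\dots,a_m)$, and suppose that*

$$\|a\|^2\ge\frac{2000\,m\gamma}{\eta^2h}.\tag{4}$$

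*Then*

$$\mathbb P(|\hat t-t^\star|>d)\le\alpha+e^{4\eta m}\sum_{J\in\mathcal J}\exp\Big(-\frac{\sum_{t\in J}a_t^2}{8(1+6\eta)}\Big).$$

*Here $\mathcal J$ is a family of at most $3/\eta$ intervals that does not depend on the design, and each interval contains between $D/(1+\eta)$ and $D$ times.*

*Proof.* **Step 1: Markov structure and false alarms.** Take the indicator of the class-$j$ times after $t$, center it within class $j$, and normalize it to a unit vector $u_{j,t}$. Then $Z_{j,t}=\langle u_{j,t},y\rangle$. For $s\le t$,

$$\langle u_{j,s},u_{j,t}\rangle=\sqrt{\frac{A_{j,s}B_{j,t}}{A_{j,t}B_{j,s}}}=e^{-(\ell_{j,t}-\ell_{j,s})}.$$

Hence the noise terms $W_{j,t}=\langle u_{j,t},\epsilon\rangle$ are independent stationary Ornstein–Uhlenbeck processes, one for each $j$, sampled at the times $\ell_{j,t}$. They are Markov in both directions.

A step of length $\lambda$ takes a value $z$ to $z'\sim\mathcal N(e^{-\lambda}z,1-e^{-2\lambda})$. A Gaussian integral gives

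$$\mathbb E\,e^{(z'^2-z^2)/4}=\sqrt{1+\tanh\lambda}\;e^{-z^2\tanh(\lambda)/4}\le e^{\lambda/2}e^{-z^2\tanh(\lambda)/4}.\tag{5}$$

So $\exp(\|W_t\|^2/4-|\ell_t-\ell_s|/2)$ is a supermartingale as $t$ moves away from $s$, with initial mean $2^{m/2}$. Apply Ville's inequality with $s=h$ and with $s=n-h$. It shows that the event

$$\mathcal G=\{\|W_t\|^2<\gamma+\pi_t\ \text{ for all }t\in\mathcal T\}$$

has probability at least $1-\alpha$. Without a change, $Z=W$, which proves the first claim.

With a change, put

$$\nu_j=\frac{A_{j,t^\star}B_{j,t^\star}}{A_{j,t^\star}+B_{j,t^\star}},\qquad\theta_j=a_j\sqrt{\nu_j},\qquad\lambda_{j,t}=|\ell_{j,t}-\ell_{j,t^\star}|.$$

On class $j$, the mean of $y$ is a constant plus $\theta_ju_{j,t^\star}$. Therefore

$$Z_{j,t}=\theta_je^{-\lambda_{j,t}}+W_{j,t}.$$

Thus, moving away from $t^\star$, $Z$ has the same transitions as $W$. Its two sides are independent given $Z_{t^\star}$.

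Write $\lambda_t=\sum_j\lambda_{j,t}=|\ell_t-\ell_{t^\star}|$, and note that $|\pi_t-\pi_{t^\star}|\le2\lambda_t$. Call $t$ *near* if $\lambda_t\le2\eta m$, and *far* otherwise.

**Step 2: Detection and far points.** For $h<t\le n-h$,

$$\ell_t-\ell_{t-1}=\frac12\log\Big(1+\frac1{\lfloor(t-1)/m\rfloor}\Big)+\frac12\log\Big(1+\frac1{\lfloor(n-t)/m\rfloor}\Big)\le\frac{2m}h\le2\eta.\tag{6}$$

This increment comes from the class of $t$ alone. Two increments at times at most $m$ apart differ by at most a factor of two.

A far $t$ has $|t-t^\star|>m$. Fix $j$. Every step between $t^\star$ and $t$ is then within $m-1$ of a class-$j$ step in the same range, and each class-$j$ step serves at most $2m-1$ steps in this way. Consequently

$$\lambda_{j,t}\ge z:=\lambda_t/(4m)>\eta/2\qquad\text{for every }j.$$

Let $g=\min\{t^\star,n-t^\star\}$ and $b^2=\gamma+\pi_{t^\star}$. By (6), $\pi_{t^\star}\le4mg/h$, so $m\le b^2\le5\gamma g/h$. Also $\nu_j\ge\lfloor g/m\rfloor/2\ge g/(4m)$. Condition (4) therefore gives $\|\theta\|\ge10b/\eta$. On $\mathcal G$,

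$$\xi_{t^\star}\ge(\|\theta\|-b)^2-\pi_{t^\star}=\|\theta\|^2-2b\|\theta\|+\gamma>\gamma,$$

so the change is detected.

For far $t$ we have $\gamma+\pi_t\le b^2+8mz\le4b^2e^{2z}$. Hence on $\mathcal G$,

$$\xi_t\le\big(e^{-z}\|\theta\|+\sqrt{\gamma+\pi_t}\big)^2-\pi_t\le e^{-\eta}\|\theta\|^2+4b\|\theta\|+\gamma.$$

Since $1-e^{-\eta}>0.6\eta$, this is less than $\xi_{t^\star}$. Thus on $\mathcal G$ the set

$$\mathcal S=\{t\in\mathcal T:\xi_t\ge\xi_{t^\star}\}$$

contains only near points.

**Step 3: Near points.** Fix $s\le t^\star\le t$ in $\mathcal T$ with $t-s\le D$. Let $\mathcal A_{s,t}$ be the event that $\mathcal S$ contains both a near point $\le s$ and a near point $\ge t$.

By (5), given $Z_{t^\star}$, the process

$$M_i=\exp\big((\|Z_i\|^2-\|Z_{t^\star}\|^2)/4-\lambda_i/2\big)$$

is a supermartingale on each side of $t^\star$. At a near point $i\in\mathcal S$ we have $M_i\ge e^{-\lambda_i}\ge e^{-2\eta m}$. Conditional independence, Ville's inequality and (5) give

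$$\mathbb P(\mathcal A_{s,t}\mid Z_{t^\star})\le e^{4\eta m}\exp\Big(-\frac14\sum_j(\tanh\lambda_{j,s}+\tanh\lambda_{j,t})Z_{j,t^\star}^2\Big).$$

Suppose that $(t^\star,t]$ contains $q$ class-$j$ times. With $A=A_{j,t^\star}$ and $B=B_{j,t^\star}$,

$$\tanh\lambda_{j,t}=\frac{q(A+B)}{2AB+q(B-A)}\ge\frac q{2\nu_j+q}.$$

The same lower bound holds on the left of $t^\star$. So the $j$th sum of hyperbolic tangents is at least $\omega_j=n_j/(2\nu_j+n_j)$, where $n_j$ counts the class-$j$ times in $(s,t]$.

The $Z_{j,t^\star}$ are independent $\mathcal N(\theta_j,1)$ variables, and

$$\mathbb E\,e^{-\omega_jZ_{j,t^\star}^2/4}\le\exp\Big(-\frac{\omega_j\theta_j^2}{4+2\omega_j}\Big)=\exp\Big(-\frac{n_ja_j^2}{8+6n_j/\nu_j}\Big).$$

Since $n_j\le2\eta h/m$ and $\nu_j\ge h/(4m)$, we conclude that

$$\mathbb P(\mathcal A_{s,t})\le e^{4\eta m}\exp\Big(-\frac{\sum_{s<i\le t}a_i^2}{8(1+6\eta)}\Big).\tag{7}$$

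**Step 4: The estimator.** Suppose that $\max\mathcal S-\min\mathcal S\le2d$. Then some window of radius $d$ covers $\mathcal S$, and its objective value is below $\xi_{t^\star}$. Every window that misses $t^\star$ has objective value at least $\xi_{t^\star}$. So $|\hat t-t^\star|\le d$. Failure on $\mathcal G$ therefore forces $\max\mathcal S-\min\mathcal S\ge D$.

Let $w=\lceil\eta D/2\rceil$ and $D'=D-w+1$, so that $D/(1+\eta)\le D'\le D$. Round $\min\{t^\star-\min\mathcal S,D\}$ down to a multiple $i$ of $w$. Put $s=t^\star-i$ and $t=\max\{t^\star,s+D'\}$. Then $\min\mathcal S\le s$, $t\le\max\mathcal S$ and $D'\le t-s\le D$. In particular, $\mathcal A_{s,t}$ occurs.

There are at most $D/w+1\le3/\eta$ possible values of $i$. Summing (7) over those with $s,t\in\mathcal T$ finishes the proof. □

*Proof of Theorem 1.* Let $u_0>0$ be a constant chosen below. If $\rho D<u_0$, then $E\le u_0/8$ and the claims are trivial. Otherwise set

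$$m'=\min\{m,D,\lfloor\rho D/u_0\rfloor\},\qquad E'=E(m',D,\rho),\qquad\gamma=4E'+2m'.$$

We claim that $E'\ge E/(1+u_0)$. If $m'=r$, then $E'=E$. Otherwise $m'\ge\rho D/(2u_0)$, so the balanced counts satisfy $\rho n_j/4\le\rho D/(2m')\le u_0$. Since $\log(1+z)\ge z/(1+u_0)$ on $[0,u_0]$, we get $E'\ge\rho D/(8(1+u_0))$, and (1) gives the claim.

Put $u=\rho D/m'\ge u_0$ and $\kappa=2/\log(1+u_0/8)$. By (1),

$$m'\le\kappa E',\qquad E'\le\tfrac12m'\log(1+u/4),\qquad\gamma\le(2+\kappa)m'\log(1+u/4).$$

Apply Lemma 1 with period $m'$ and any $\eta\in[D/h,1]$, and average over the design. Here $\alpha\le2e^{-E'}$, and (3) bounds the probability that (4) fails. By (2) and the concavity of the exponent, each term of the sum over $\mathcal J$ has mean at most

$$\exp\Big(-\frac{E'}{(1+\eta)(1+6\eta)}\Big)\le\exp\Big(-\frac{E'}{1+13\eta}\Big).$$

The risk is therefore at most

$$2e^{-E'}+\Big[\frac{5500(2+\kappa)}{\eta^2}\cdot\frac Dh\cdot\frac{\log(1+u/4)}u\Big]^{m'/2}+\frac3\eta\exp\Big(4\eta\kappa E'-\frac{E'}{1+13\eta}\Big).\tag{8}$$

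For (a), take $\eta=1$. Choose $u_0$ so large that $4\kappa\le1/28$ and the bracket is at most $(1+u/4)^{-1/2}$ for all $u\ge u_0$. Then (8) is at most $6e^{-E'/28}$.

For (b), take $u_0=\varepsilon$ and $\eta=\varepsilon/(13+4\kappa)$. For $z>0$ we have $\log(1+z)\le((1+z)^\varepsilon-1)/\varepsilon$, and hence

$$z^{-1}\log(1+z)\le\varepsilon^{-1}(1+z)^{-(1-\varepsilon)}.$$

So for $h\ge C_\varepsilon D$ the bracket is at most $(1+u/4)^{-(1-\varepsilon)}$. Then (8) is at most $(3+3/\eta)e^{-(1-\varepsilon)E'}\le C_\varepsilon e^{-(1-2\varepsilon)E}$. Replace $\varepsilon$ by $\varepsilon/2$. □

Two consequences deserve comment. First, let $\delta\le1/2$, $L=\log(1/\delta)$ and $m=D$. Part (a) gives risk at most $\delta$ once $D\ge CL/\log(1+\rho)$. At this order of $D$, the period used is $O(1+L/\log(2+\rho))$. For $\delta=p^{-c_2}$, both the error and the number of vectors improve on [1] by a factor of order at least $k$. The factor $n$ in the failure probability is also gone.

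Second, the procedure can be run online on *multiple change-points*. Suppose that all changes have $\|\Delta\|^2\ge\rho p$ and lie at least $4h$ from each other and from the ends. Run the test on the blocks $(ih,(i+3)h]$ for $i=1,2,\dots$. After an alarm at block $i$, run the estimator on $((i-1)h,(i+4)h]$ and resume at block $i+3$. This stores $5h$ sketches.

Each change lies in the middle third of some block, and the jump made for the previous change does not skip that block. Each change is also interior to at most three blocks. The enlargements of those blocks contain no other change and leave a margin $h$ around it. By a union bound, with probability at least $1-C(n/h)e^{-cE}$, there is no false report and every change is reported once, within distance $d$ and with delay at most $4h$.

### B. Fundamental Limits

The exponent in Theorem 1(b) is the best possible.

**Theorem 2** (Exact exponent). *Let $\varepsilon\in(0,1)$, $k\ge C_\varepsilon$ and $E\le c_\varepsilon H$. Then*

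$$R_{\rm na}\ge c_\varepsilon e^{-(1+\varepsilon)E(m,D,\rho)},\qquad R_{\rm ad}\ge c_\varepsilon e^{-(1+\varepsilon)E(m,D,4\rho)}.$$

*Consequently, along any sequence of problems with $k\to\infty$, $h/D\to\infty$, $E\to\infty$ and $E/H\to0$,*

$$\log(1/R_{\rm na})=(1+o(1))\,E(m,D,\rho).$$

Let $\mathcal X$ be the set of $D\times p$ matrices with at most $m$ distinct rows, each of norm at most one. Define

$$\Psi(\rho)=\sup_\mu\inf_{X\in\mathcal X}\mathbb E_{\Delta\sim\mu}\Big[e^{-\|X\Delta\|^2/8}\,\mathbf 1\{\|\Delta\|^2\ge\rho p\}\Big],$$

where $\mu$ ranges over distributions on $k$-sparse vectors.

**Lemma 2.** *For every $v\in(0,1)$:*

1. *$R_{\rm ad}\ge\Psi(4\rho)/4$ and $R_{\rm na}\ge c_v\Psi(\rho/v)$.*
2. *$\Psi(\rho)\ge\exp\big(-\frac k{k-1}E(m,D,\rho/v)\big)-e^{-c_vH}$.*
3. *If $r\le k/2$, then $\Psi(\rho)\ge e^{-I/2}/12$.*
4. *$\Psi(K\rho)\ge\Psi(\rho)^K$ for $K\ge1$.*

*Proof.* **Part 1.** Take $\beta=0$ and an admissible $\Delta$. If $D=2d+1$, let $P_1$ have the change at $h$ and let $P_0$ have it at $h+D$. Otherwise let $P_1$ have the change at $n-h$ and let $P_0$ have no change. In either case no output is correct under both laws, and the two streams differ on an interval $J$ of $D$ times.

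Let $X\in\mathcal X$ have rows $x_t^T$ for $t\in J$. For any scheme,

$$\Lambda_\Delta=\frac{dP_1}{dP_0}=\exp\big(\langle X\Delta,y_J\rangle-\|X\Delta\|^2/2\big),$$

and twice the risk is at least $\mathbb E_0\min\{1,\Lambda_\Delta\}$.

Under $P_0$ the stream is zero until the end of $J$, so the law of $(X,y_J)$ does not depend on $\Delta$. One of $\pm\langle X\Delta,y_J\rangle$ is nonnegative, and therefore

$$\min\{1,\Lambda_\Delta\}+\min\{1,\Lambda_{-\Delta}\}\ge e^{-\|X\Delta\|^2/2}.$$

The risk is thus at least $\frac14\mathbb E_0e^{-\|X\Delta\|^2/2}$.

For a non-adaptive scheme, $y_J\sim\mathcal N(0,I_D)$ is independent of $X$ under $P_0$. With $\Phi$ the standard normal distribution function, the risk is then at least

$$\mathbb E_0\Phi(-\|X\Delta\|/2)\ge c_v\,\mathbb E_0e^{-\|X\Delta\|^2/(8v)}.$$

Averaging over a prior on $\Delta$ and rescaling proves both claims.

**Parts 2 and 3.** Fix $X\in\mathcal X$, and let its distinct rows $x_j^T$ occur $n_j$ times. Let $Y$ have rows $\sqrt{n_j}\,x_j^T/2$, so that $\|X\Delta\|^2/8=\|Y\Delta\|^2/2$. Put $\rho'=\rho/v$ and $u_j=\rho'n_j/4$. We use two priors.

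*Gaussian prior.* Choose a support $S$ of size $k$ uniformly, and let $\Delta_S\sim\mathcal N(0,(\rho'p/k)I_k)$. Hadamard's inequality, followed by Jensen's inequality over $S$, gives

$$\mathbb E\,e^{-\|Y\Delta\|^2/2}=\mathbb E_S\det\Big(\mathrm{Id}+\frac{\rho'p}kY_SY_S^T\Big)^{-1/2}\ge\prod_j(1+u_j)^{-1/2}\ge e^{-E(m,D,\rho')}.\tag{9}$$

Moreover, $\mathbb P(\|\Delta\|^2<\rho p)=\mathbb P(\chi^2_k<vk)\le(ve^{1-v})^{k/2}$. This proves Part 2 when $p/k$ is at most any given constant $K_v$.

For Part 3, take $v=1/4$. Given $S$, project $\Delta_S$ on a $(k-r)$-dimensional subspace of $\ker Y_S$. This projection is independent of $Y\Delta$. Its squared norm is at least $\rho p$ with probability at least $\mathbb P(\chi^2_{k-r}\ge(k-r)/2)\ge1/12$, by the Paley–Zygmund inequality. Combine this with (9) and $E(m,D,4\rho)\le I/2$.

*Random-walk prior.* It remains to prove Part 2 for $p/k>K_v$. Let $q=2\lfloor k/2\rfloor$ and

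$$\Delta=\sqrt{\rho'p/q}\,\sum_{l=1}^qs_le_{i_l},$$

with independent uniform signs $s_l$ and independent uniform coordinates $i_l$. Then $Y\Delta$ is a sum of $q$ independent copies of a symmetric vector $U$ with $\mathbb EU_j^2\le u_j/q$.

Let $f$ be the characteristic function of $U$, which is real. Let $\phi$ be the standard Gaussian density, and let $\psi$ be the centered Gaussian density with independent coordinates of variances $1/(1+u_j)$. Since $q$ is even, Hölder's inequality gives

$$\mathbb E\,e^{-\|Y\Delta\|^2/2}=\int f^q\phi\ \ge\ \Big(\int f\psi\Big)^q\Big(\int\psi^{q/(q-1)}\phi^{-1/(q-1)}\Big)^{-(q-1)}.$$

Put $z_j=u_j/(1+u_j)$. By Jensen's inequality,

$$\int f\psi=\mathbb E\exp\Big(-\sum_j\frac{U_j^2}{2(1+u_j)}\Big)\ge\exp\Big(-\sum_j\frac{z_j}{2q}\Big).$$

The second factor is a Gaussian integral, equal to

$$\prod_j(1+u_j)^{-1/2}\Big(1+\frac{z_j}{q-1}\Big)^{(q-1)/2}.$$

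In addition,

$$z_j-(q-1)\log\Big(1+\frac{z_j}{q-1}\Big)\le\frac{z_j^2}{2(q-1)}\le\frac{\log(1+u_j)}q.$$

Combining these estimates and using $q\ge k-1$,

$$\mathbb E\,e^{-\|Y\Delta\|^2/2}\ge\prod_j(1+u_j)^{-(1+1/q)/2}\ge\exp\Big(-\frac k{k-1}E(m,D,\rho')\Big).$$

Let $N$ count the draws $i_l$ that repeat an earlier draw. At least $q-2N$ coordinates are drawn exactly once, so $\|\Delta\|^2\ge\rho'p(1-2N/q)$. Each draw is a repeat with conditional probability at most $k/p$. Therefore

$$\mathbb P(\|\Delta\|^2<\rho p)\le\mathbb P\big(N>(1-v)q/2\big)\le2^q(k/p)^{(1-v)q/2}\le e^{-c_vH},$$

provided that $K_v$ is large enough. This completes Part 2.

**Part 4.** Scale the prior by $\sqrt K$ and apply Jensen's inequality. □

*Proof of Theorem 2.* Choose $v$ and $C_\varepsilon$ so that $k/((k-1)v^2)\le1+\varepsilon$. Parts 1 and 2 of Lemma 2 and concavity in $\rho$ give

$$R_{\rm na}\ge c_v\big(e^{-(1+\varepsilon)E}-e^{-c_vH}\big),\qquad R_{\rm ad}\ge\tfrac14\big(e^{-(1+\varepsilon)E(m,D,4\rho)}-e^{-c_vH}\big).$$

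Both leading exponentials are at least $e^{-8E}$. If $16E\le c_vH$, then $e^{-c_vH}\le e^{-c_v}e^{-8E}$, because $H\ge2$. The two bounds follow. The last assertion follows by combining the first bound with Theorem 1(b). □

When the target exponent exceeds $H$, a design that works for all sparse changes at once can beat a random one. The next theorem covers every regime. For real $m,D>0$ and $r=\min\{m,D\}$, define

$$F(m,D)=r\log(1+\rho D/r)+\rho D\,e^{-H/r}\,\mathbf 1\{r\ge k\}.$$

**Theorem 3** (Complete trade-off). *For all parameter values allowed in Section II,*

$$c\,e^{-F(Cm,CD)}\le R_{\rm ad}\le R_{\rm na}\le C\,e^{-F(cm,cD)}.$$

*Proof.* **Lower bound.** Part 2 of Lemma 2 with $v=1/4$ gives $\Psi(\rho)\ge e^{-I}-e^{-c_1H}$ for a universal $c_1>0$. If $I\le c_1H/2$, then $\Psi(\rho)\ge ce^{-I}$. By Part 3, the same bound holds if $r\le k/2$.

In the remaining case, put $z=c_1H/(2r)$ and $\rho_0=(r/D)(e^z-1)<\rho$. At SNR $\rho_0$ the quantity $I$ equals $c_1H/2$, so $\Psi(\rho_0)\ge e^{-CH}$. Part 4 and the inequality $e^z-1\ge ze^{z/2}$ yield

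$$\Psi(\rho)\ge e^{-CH\rho/\rho_0}\ge\exp\big(-C'\rho De^{-z/2}\big).$$

In all cases, therefore,

$$\Psi(\rho)\ge c\exp\big(-I-C\rho De^{-cH/r}\mathbf 1\{r>k/2\}\big).$$

Parts 1 and 4 give $R_{\rm ad}\ge\Psi(\rho)^4/4$, which proves the lower bound.

**Upper bound.** Theorem 1(a) and (1) give $R_{\rm na}\le Ce^{-cI}$. It suffices to show, in addition, that

$$R_{\rm na}\le C\exp\big(-c\rho De^{-15H/r}\big)\qquad\text{when }r\ge4k.\tag{10}$$

Let $m'=\lfloor r/2\rfloor\ge\max\{2k,r/3\}$. We first find an $m'\times p$ matrix $X$ with unit rows such that

$$p\|Xw\|^2\ge10^{-6}m'e^{-5H/m'}\qquad\text{for every }k\text{-sparse unit vector }w.\tag{11}$$

Draw the rows independently from the sphere. For $\zeta\le1$, take a $\zeta$-net of the unit sphere on each support of size $k$. These nets can be chosen with at most $e^H(3/\zeta)^k$ points in total.

By (2), $\mathbb P(p\|Xw\|^2\ge s)\le2^{m'/2}e^{-s/4}$ for each unit $w$. Take $\zeta=1/2$ and $s=16(H+m')$. A union bound shows that, with probability greater than $1/2$, every $k$-sparse unit $w$ satisfies

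$$\sqrt p\,\|Xw\|\le8\sqrt{H+m'}\le8\sqrt{m'}\,e^{H/(2m')}.$$

Next put $b=10^{-3}e^{-5H/(2m')}$ and $\zeta=be^{-H/(2m')}/8$. By (3) and $k\le m'/2$, the probability that some point of the $\zeta$-nets has $\sqrt p\,\|Xw\|\le2b\sqrt{m'}$ is at most

$$e^H(3/\zeta)^{m'/2}(4eb^2)^{m'/2}=(0.096e)^{m'/2}<1/2.$$

So some $X$ has both properties. Approximating $w$ by a net point on its own support gives $\sqrt p\,\|Xw\|\ge b\sqrt{m'}$, which is (11).

Use the rows of $X$ cyclically, and put $\Gamma=10^{-6}\rho De^{-5H/m'}$. If $\Gamma<8000m'$, then $\Gamma\le8000\min\{r,\rho D\}\le CI$, and (10) follows from the first bound.

Otherwise apply Lemma 1 with $\eta=1$ and $\gamma=\Gamma/2000\ge4m'$. By (11), $\|a\|^2\ge\Gamma m'/D$, so (4) holds. Each interval $J$ contains at least $D/(4m')$ full periods, so $\sum_{t\in J}a_t^2\ge\Gamma/4$. The risk is at most

$$2e^{-\gamma/8}+3e^{4m'-\Gamma/224}\le5e^{-\Gamma/16000},$$

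which gives (10). □

**Corollary 1** (Optimal accuracy). *Let $\delta$ be smaller than a universal constant, let $L=\log(1/\delta)$, and put*

$$D^*=\min\Big\{\frac L{\log(1+\rho)},\ \ k+\frac H{\log(1+\rho H/L)}\Big\}.$$

*If $D\ge CD^*$, then $R_{\rm na}\le\delta$ with $m=D$. If $D\le cD^*$, then $R_{\rm ad}>\delta$ for every $m$.*

*Proof.* The first term of $F(D,D)$ reaches $L$ at $D=L/\log(1+\rho)$. The second reaches $L$ at $D=\max\{k,H/z\}$, where $ze^z=\rho H/L$. This $z$ satisfies $z\le\log(1+\rho H/L)\le2z$. Hence $F(2D^*,2D^*)\ge L$, while $F(D,D)<2L$ for $D<D^*/2$.

Finally, $F(m,D)\le F(D,D)$, and $F(sD,sD)\ge sF(D,D)$ for $s\ge1$. Apply Theorem 3. □

Since $D=\min\{2d+1,h\}$, the same quantity $D^*$ governs both the shortest detectable segment and the best localization window. If $\rho\le1$ or $L\le H$, then $D^*\asymp L/\log(1+\rho)$, and sparsity does not help.

### C. Comparisons to Related Work

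The model and the cyclic design are due to Chi and Wu [1]. Their LASSO step also estimates $\Delta$, which our procedure does not attempt.

The closest antecedent is Arias-Castro [2], who tests whether a fixed vector is zero from linear measurements. He repeats a few random measurement vectors and shows that neither sparsity nor adaptivity changes the consistency threshold. Combined with scalar change-point theory [3], this already points to the rate $1/\rho$ at low SNR and fixed confidence. We do not claim that idea. The new results are the optimal dependence on $m$, $\delta$ and large $\rho$, the exact exponent over all non-adaptive designs, and the second term of $F$, which shows where sparsity does help. All of them hold with an unknown baseline.

Dense baselines have also been studied in regression with i.i.d. Gaussian covariates. Gao and Wang [4] require $n>p$. Cho, Kley and Li [5] and Cho and Li [6] remove this requirement. In our normalization, the detection conditions of [6] are

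$$h\rho\gtrsim Vk\log(p\log n)\qquad\text{or}\qquad h\rho\gtrsim V\sqrt{p\log\log n},$$

where $V=\max\{1,\max_t\|\beta_t\|^2/p\}$, and they are nearly optimal for that design. Repeating the sketching vectors removes $V$, $k$, $p$ and $n$ from the condition. Our bounds do not apply when the design is imposed.

Random projections are used for change-point problems in [7], [8], [9], where each projection is applied to every data vector. Cao et al. [10] approximate detection delays from sketches when the baseline is known. Error exponents for locating a change between two i.i.d. segments are studied in [11], [12], where there is no design to optimize.

Several of our tools are classical. These include the Ornstein–Uhlenbeck representation of standardized cumulative sums [13], penalized scans [3] and the net argument for sparse vectors [14]. The window estimator is in the spirit of Huber's minimax interval estimates [15]. The product defining $e^{-E}$ has the form of the Chernoff bound for diversity over fading channels [16].

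## IV. Examples

The following values are evaluations of the theorems, not simulations.

First let $\delta=p^{-c}$ and $k\to\infty$. Then $L=o(H)$, so Theorem 2 applies. Suppose that $\rho$ is bounded and that $h$ is of larger order than $L/\rho$. With $m$ unrestricted, the smallest tolerance achievable by a non-adaptive scheme is

$$d=(1+o(1))\,\frac L{\log(1+\rho/4)}.$$

If $\rho\to0$ and only $m\sim\lambda L$ vectors are available, it is

$$d=(1+o(1))\,\frac{4L}\rho\cdot\frac\lambda2\big(e^{2/\lambda}-1\big).$$

The last factor is the exact price of having few vectors. It is about $3.19$, $1.72$, $1.30$ and $1.11$ for $\lambda=1,2,4,10$.

Next let $\rho=p$ and $\delta=e^{-\sqrt p}$. Corollary 1 gives $D^*\asymp\min\{k,\sqrt p/\log p\}$. Here sparsity helps by an unbounded factor when $k=o(\sqrt p/\log p)$, and it gives no gain in order for larger $k$.

## V. Conclusions

We have determined how the accuracy of change-point estimation from a single sketch per data vector depends on the number of sketching vectors, the SNR, the sparsity and the confidence level. Cyclic random sketches attain the optimal non-adaptive exponent under the conditions of Theorem 2. Adaptive sketching changes the trade-off by at most constant factors in every regime.

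The universal constants in Theorems 1(a) and 3 have not been optimized. The exact exponent remains open for bounded $k$, for $E\gtrsim H$, for $h$ comparable to $D$, and for adaptive schemes.
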